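# Sharp Scaling Laws for Next-Token Prediction with Transformers from the Intrinsic Dimension of Predictive States

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-entropy loss of a language model falls as a power of its size and of the number of training tokens. The manifold hypothesis explains such laws for regression, where the inputs are observed as points of a low-dimensional manifold. A language model sees only discrete tokens, and any manifold is hidden. We prove the scaling laws in this setting. Suppose that the distribution of the continuation of a text is a $\beta$-Hölder function of some embedding of its context in a $d$-dimensional manifold. The embedding is unknown and may be arbitrarily complicated. We show that causal softmax transformers with $N$ nonzero weights, trained on $n$ tokens, reach excess cross-entropy $\tilde O(N^{-2\beta/d}+N/n)$ per token. The context length enters only through logarithms, and no finite-memory or mixing condition is needed. The resulting exponents $2\beta/d$ and $2\beta/(2\beta+d)$ are optimal. The upper bound comes from a theorem about every stationary source: a codebook of $K$ continuation laws can be turned into a transformer of size $\tilde O(K)$ whose loss is within logarithmic factors of the distortion of the codebook. We also show that, if learning parity with noise is hard, the intrinsic dimension guarantees no power law in compute.

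## 1 Introduction

The test loss of large language models follows power laws in model size, data size and compute (Kaplan et al., 2020; Hoffmann et al., 2022). These laws guide the design of training runs, so one would like to know which property of text sets their exponents.

A leading candidate is intrinsic dimension (Sharma and Kaplan, 2022). Havrilla and Liao (2024) proved that transformers learn a $\beta$-Hölder function on a $d$-dimensional manifold with model and data exponents

$$\alpha_N=\frac{2\beta}{d},\qquad \alpha_D=\frac{2\beta}{2\beta+d}.\tag{1}$$

They then compared (1) with language models, taking $\beta=1$ and estimating $d$ from final-layer embeddings. They left open both a bound for cross-entropy and the effect of $d$ on the compute exponent.

There is a further gap between that theorem and those experiments. In the theorem, the point on the manifold is the input of the network. In the experiments, it is something the network has learned to compute from tokens. The map from contexts to the manifold may depend on the entire past, so its cost could dominate the cost of regression on the manifold.

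This paper closes the gap. The *predictive state* of a context is the conditional law of the next $\ell$ tokens, where $\ell$ is the context length. Let $D_\ell(K)$ be the least mean squared Hellinger error with which $K$ fixed laws can represent the predictive state. This quantity describes only the geometry of the states. We show that it also controls the cost of tracking them.

**Statistical Theory:** For every stationary source and every $K$, Theorem 1 shows that transformers trained on $n$ tokens predict the next unseen token with average excess cross-entropy

$$\tilde O\big(D_\ell(K)+KV/n\big),$$

where $V$ is the vocabulary size.

**Approximation Theory:** Theorem 2 constructs a causal transformer with $\tilde O(KV)$ nonzero weights, polylogarithmic depth and excess cross-entropy $\tilde O(D_\ell(K))$ per token. Its core is Lemma 1, which converts a codebook into a sparse automaton whose squared error grows only linearly in time.

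**Neural Scaling Laws and the Intrinsic Dimension:** A hidden $d$-dimensional manifold gives $D_\ell(K)\lesssim K^{-2\beta/d}$, and (1) follows. Theorem 3 shows that neither exponent can be improved. Theorem 4 shows that there is no corresponding guarantee for compute.

Our contributions are:

- A bound on the next-token loss of transformers for every stationary source, in terms of the quantization error of its predictive states.
- Matching upper and lower bounds, up to logarithms, that establish (1) for cross-entropy on discrete text with a hidden manifold.
- Two limits on what dimension can predict. The dimension of the next-token distributions alone guarantees no power law. Under a standard hardness assumption, the dimension of the predictive states guarantees none in compute.

Section 2 states the upper bounds, and Section 3 derives the scaling laws and their limits. Sections 4 and 5 discuss related work and conclude. All proofs are in the appendices.

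## 2 Transformer Generalization and Approximation Theory

### 2.1 Transformer Neural Networks

Throughout, the vocabulary is $[V]=\{1,\dots,V\}$ with $V\ge2$, and the context length is $\ell=2^J$ with $J\ge1$.

**Definition 1 (Causal Transformer).** At position $t\in[\ell]$, the initial vector $h_t$ is a learned linear function of the one-hot code of $x_{t-1}$ and the $J$ binary digits of $t-1$. Here $x_0$ is a start symbol. Each block applies, in turn,

$$h_t\leftarrow h_t+\sum_{s\le t}\operatorname{softmax}_s\big(\langle W_Qh_t,W_Kh_s\rangle\big)W_Vh_s,\qquad h_t\leftarrow h_t+W_2\,\sigma(W_1h_t+w_1)+w_2,$$

where $\sigma$ is the ReLU. The prediction is $T(\cdot\mid x_{<t})=\operatorname{softmax}(W_Oh_t)$. We also write $T$ for the resulting law on $[V]^\ell$.

**Definition 2 (Transformer Class).** For $L_T\le N$, the class $\mathcal T(N,L_T,b,\ell)$ consists of the transformers with

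- at most $L_T$ blocks and at most $N$ nonzero weights;
- embedding dimension and feed-forward widths at most $N$;
- weights in $2^{-b}\mathbb Z\cap[-2^b,2^b]$;
- all predicted probabilities at least $2^{-b}$.

Listing the locations and values of the nonzero weights gives

$$\log|\mathcal T|\le CN\big(b+\log(NV\ell)\big).\tag{2}$$

### 2.2 Assumptions

**Assumption 1 (Source).** The text $(X_t)_{t\in\mathbb Z}$ is a stationary process with values in $[V]$.

A *context* is a past $\omega=(\dots,X_{-1},X_0)$. Let $P^r_\omega$ be the conditional law of $X_{1:r}$ given $\omega$, and let $P$ be the unconditional law of $X_{1:\ell}$. With $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, define

$$D_\ell(K)=\min_{z_1,\dots,z_K}\ \mathbb E\min_{f\in[K]}H^2(P^\ell_\omega,z_f),$$

where the $z_f$ range over laws on $[V]^\ell$. Our general bounds use only Assumption 1. The next assumption turns them into power laws.

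**Assumption 2 (Hidden Manifold).** There are a compact Riemannian manifold $\mathcal M$ of dimension $d\ge1$, constants $0<\beta\le1$ and $H_P>0$, and a map $\Phi$ from contexts to $\mathcal M$ such that

$$H(P^\ell_\omega,P^\ell_{\omega'})\le H_P\operatorname{dist}\big(\Phi(\omega),\Phi(\omega')\big)^\beta$$

for all $\omega,\omega'$ in a set of probability one.

Nothing is assumed about $\Phi$, and the learner never observes it. Cover $\mathcal M$ by $K$ sets of diameter $O(K^{-1/d})$ and choose one context from each nonempty preimage. This gives

$$D_\ell(K)\le C_{\mathcal M}H_P^2K^{-2\beta/d}.\tag{3}$$

### 2.3 Transformer Generalization Theory

The training stream $x_1,\dots,x_n$ consists of $n/\ell$ independent documents, each with law $P$. The excess cross-entropy per token of a model, and its Rényi analogue of order $1/2$, are

$$\mathcal E(T)=\frac1\ell\mathrm{KL}(P\|T),\qquad \mathcal E_{1/2}(T)=-\frac2\ell\log\sum_x\sqrt{P(x)T(x)}.$$

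Let $p_i$ be the true conditional law of $x_i$ given the earlier tokens. Let $T_i$ be the prediction of $T$ from the earlier tokens of the same document. A *sequential learner* issues a prediction $q_i$ before it sees $x_i$. Its risk is the excess loss recorded in one pass over the data:

$$R_n=\frac1n\sum_{i=1}^n\mathbb E\,\mathrm{KL}(p_i\|q_i).$$

We study two estimators on a class $\mathcal T$.

- The *Gibbs learner* predicts $x_i$ with a single transformer, drawn with probability proportional to $\prod_{j<i}T_j(x_j)^{1/2}$.
- The *empirical risk minimizer* $\hat T_n$ minimizes $-\sum_{i\le n}\log T_i(x_i)$.

**Theorem 1.** *There are absolute constants $C,C'$ with the following property. Let Assumption 1 hold, let $K\ge1$, and put $\Lambda_n=\log(2KVn)$. Use the class $\mathcal T(N,L_T,b,\ell)$ with*

$$N=\lceil KV\Lambda_n^C\rceil,\qquad L_T=\lceil\Lambda_n^C\rceil,\qquad b=\lceil C\Lambda_n\rceil .$$

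*Then the risk $R_n$ of the Gibbs learner and the held-out risk $\mathbb E\,\mathcal E_{1/2}(\hat T_n)$ are both at most*

$$\Lambda_n^{C'}\Big(D_\ell(K)+\frac{KV}{n}\Big).$$

*Under Assumption 2 this is $\tilde O(N^{-2\beta/d}+N/n)$. For $K=\lceil n^{d/(2\beta+d)}\rceil$ it is $\tilde O\big(n^{-2\beta/(2\beta+d)}\big)$, uniformly in $\ell\le n$. Here $\tilde O$ hides powers of $\Lambda_n$ and constants depending on $\mathcal M,H_P,V$.*

Theorem 1 is proved in Appendix C. Each risk splits into an approximation term and the estimation term $\log|\mathcal T|/n$. Since $\mathcal E\le(2+b\ell)\mathcal E_{1/2}$ on $\mathcal T$, the minimizer $\hat T_n$ has the same rate in held-out cross-entropy when $\ell$ is polylogarithmic in $n$.

### 2.4 Transformer Approximation Theory

The following theorem is our main result.

**Theorem 2.** *Let Assumption 1 hold, let $0<\delta\le1/2$, and suppose that $D_\ell(K)\le\delta$. Put $\Lambda=\log(KV\ell/\delta)$. There is a transformer $T\in\mathcal T(N,L_T,b,\ell)$ with*

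$$N\le KV\Lambda^C,\qquad L_T\le\Lambda^C,\qquad b\le C\Lambda,$$

*such that*

$$\mathcal E(T)\le C\Lambda^4\delta .$$

*The constant $C$ is absolute.*

Theorem 2 is proved in Appendix B.2. Two obstacles must be overcome, and either one would halve the exponent $\alpha_N$.

The first is the accumulation of errors. Suppose we round to the nearest codeword after every token. Even if each rounding moves the law by only $\sqrt\delta$, the triangle inequality gives squared error $r^2\delta$ after $r$ tokens. Restarting every $r$ tokens costs about $(\log K)/r$ per token, and the best balance is about $\sqrt\delta$. The second obstacle is size. Randomized rounding removes the drift, but a general table of transition probabilities has $K^2V$ entries.

We route the transitions through a sparse set of intermediate nodes. An *automaton* has states $[K]$ and emission laws $e(\cdot\mid f)$. After token $x$ in state $f$, it draws a *hub* $c\sim\kappa_1(\cdot\mid f,x)$ and then a state $f'\sim\kappa_2(\cdot\mid c)$.

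If all probabilities are multiples of $2^{-b_0}$, both draws can be made by comparing the two halves of a uniform seed $u\in\{0,1\}^{2b_0}$ with cumulative probabilities. Write $f'=\tau(f,x,u)$. Each sequence of seeds $u=(u_1,\dots,u_r)$ then defines a law

$$Q_{f,u}(x_{1:r})=\prod_{i=1}^re(x_i\mid f_{i-1}),\qquad f_0=f,\quad f_i=\tau(f_{i-1},x_i,u_i).$$

**Lemma 1 (Tracking Lemma).** *Under the hypotheses of Theorem 2, there are a map $f$ from contexts to $[K]$ and an automaton with the following properties. It has at most $2KV$ hubs and $O(KV\Lambda)$ nonzero probabilities. Its emission probabilities are positive, and $b_0=O(\Lambda)$. For independent uniform seeds and every $r\le\ell$,*

$$\mathbb E_{\omega,u}\,H^2\big(P^r_\omega,Q_{f(\omega),u}\big)\le C\Lambda^2r\delta .$$

Lemma 1 is proved in Appendix B.1. In square-root coordinates, reading a token is an isometry and resampling within a cell is an orthogonal projection. The errors of successive projections add in squares. The hubs come from an approximate distance oracle for the codebook.

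## 3 Scaling Laws for Language Models

**The model and data exponents are optimal.** Theorems 1 and 2, with (3), give the exponents (1). One lower bound matches both.

**Theorem 3.** *Fix $\mathcal M,\beta,H_P$ and let $V=4$. There are constants $c,C>0$, depending on these choices, and a random source whose every realization satisfies Assumptions 1 and 2 for all $\ell$, such that the following holds. Give any sequential learner $B\ge0$ bits of advice, chosen as an arbitrary function of the source. Put $S=B+n^{d/(2\beta+d)}$. If $\ell\ge C\log(2S)$, then*

$$\mathbb E\,R_n\ge c\,S^{-2\beta/d}(\log 2S)^{-4\beta}.$$

Taking $B=0$ shows that no learner improves $\alpha_D$. For $\alpha_N$, take $n=\ell$ and let the advice name the best transformer in $\mathcal T$. By (2), if $b=O(\log N)$ and $C'\log N\le\ell\le N^{1+2\beta/d}$, then

$$\mathbb E\min_{T\in\mathcal T}\mathcal E(T)=\tilde\Omega(N^{-2\beta/d}).$$

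The upper limit on $\ell$ excludes contexts so long that the source can be learned from the context itself. Theorem 3 is proved in Appendix D.1.

**When $\beta=1$ holds.** Suppose that a hidden state makes past and future independent, and let $\pi_\omega$ be its posterior law. Data processing gives $H(P^\ell_\omega,P^\ell_{\omega'})\le H(\pi_\omega,\pi_{\omega'})$. If the posteriors lie in a compact regular $d$-parameter family, Assumption 2 therefore holds for every $\ell$ with $\beta=1$ and the Fisher metric. This is the value of $\beta$ that Havrilla and Liao assumed in their experiments.

**Zipf laws are a special case.** Suppose that there are countably many predictive states, and that the $i$th most frequent has probability $O(i^{-1-\alpha})$. Then $D_\ell(K)=O(K^{-\alpha})$, and our upper bounds have exponents $\alpha_N=\alpha$ and $\alpha_D=\alpha/(1+\alpha)$. These are the exponents of Hutter (2021) and Michaud et al. (2023). Here the model is not told which state is active.

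**The dimension of next-token distributions is not enough.** Appendix D.1 also gives a random stationary source whose next-token distributions all lie on one line segment. For $\ell=n$ large, every learner has $\mathbb E R_n\ge c(\log n)^{-4}$ on this source. A dimension measured on final-layer embeddings therefore need not yield a power law. It does when the embeddings control the continuation as in Assumption 2.

**Intrinsic dimension does not guarantee a compute exponent.** In learning parity with noise (LPN), a secret set $A\subseteq[m]$ is uniform. A sample consists of a uniform $u\in\{\pm1\}^m$ and the label $\prod_{i\in A}u_i$, flipped with probability $1/4$. The LPN assumption says that polynomial-time algorithms have negligible advantage in distinguishing such samples from samples with uniform labels.

**Theorem 4.** *Assume LPN. Fix $\mathcal M,\beta,H_P$ and $\alpha>0$, and let $V=8$. No sequential learner running in time polynomial in $n$ has $R_n=O(n^{-\alpha})$ uniformly over $\ell\le n$ and over sources satisfying Assumptions 1 and 2.*

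Theorem 4 is proved in Appendix D.2. It applies even when $d=1$. A power law in compute for language must therefore come from some further property of text.

## 4 Related Work

Transformer rates for regression with observed continuous inputs have been developed further by Lai and Sun (2026) and Shi and Liao (2026). For next-token prediction, Kong et al. (2026) study a smooth model that depends on a fixed number of recent tokens and a latent document context. Cao et al. (2026) give two-sided bounds in terms of the frequencies of individual contexts, with explicit exponents for finite-order Markov–Zipf sources. In both works the exponents deteriorate as the memory length grows. Our bounds allow infinite memory and use the similarity between contexts. Cagnetta et al. (2026) predict data exponents from correlation and entropy statistics. Sharan et al. (2018) and Han et al. (2024) study prediction without mixing, in particular for hidden Markov models.

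Predictive states go back to Crutchfield and Young (1989), and Shai et al. (2024) find their geometry inside trained transformers. Closest to our viewpoint, Marzen and Crutchfield (2017) bound the number of predictive features of a hidden Markov process by a fractal dimension. Their features are functions of the exact belief state, so the bound does not account for the cost of computing them. Wang and Dai (2026) show that finite-horizon predictive states need not admit an exact recursive update; see also Feng and Meng (2026) on recursive memory. We know of no earlier result that converts a codebook for an arbitrary stationary source into a predictor of nearly the same size and error.

Our proofs use several known tools. Square-root encodings of processes appear in Yang et al. (2018), and additive truncation errors for matrix product states in Verstraete and Cirac (2006). The projection inequality is a form of the quantum union bound of Gao (2015). The hubs are those of Thorup and Zwick (2005), and the restart mixture adapts partition tree weighting (Veness et al., 2013). Liu et al. (2023) showed that transformers can evaluate automata by a parallel scan. The estimation arguments follow Barron and Cover (1991) and Zhang (2006). The parity reduction adapts that of Kearns et al. (1994).

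## 5 Conclusion

**Conclusion.** The quantization error of the predictive states bounds the next-token loss of transformers for every stationary source. Under a hidden manifold hypothesis, this gives the optimal model and data exponents. Tracking the manifold from tokens costs only logarithmic factors in parameters and data, although learning to do so can be computationally hard.

**Limitations.** Our estimators are not efficient, and we do not analyze gradient descent. For long contexts, the cross-entropy rate is proved for the sequential learner; for the empirical risk minimizer it is proved in Rényi divergence. Model size counts nonzero weights. Appendix E removes the need for sparsity if extra hidden tokens are allowed, as they are in Havrilla and Liao (2024). The lower bounds concern the class of sources, and a particular source may be easier. We have not measured $D_\ell(K)$ on natural text, where verbatim copying may make it decay slowly.

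## References

- A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 1991.
- K. Batcher. Sorting networks and their applications. *AFIPS*, 1968.
- F. Cagnetta, A. Raventós, S. Ganguli and M. Wyart. Deriving neural scaling laws from the statistics of natural language. arXiv:2602.07488, 2026.
- J. Cao, X.-S. Gao and P. Yin. Two-sided excess-risk bounds and scaling properties for causal transformer pretraining. arXiv:2612.25899, 2026.
- J. Crutchfield and K. Young. Inferring statistical complexity. *Phys. Rev. Lett.*, 1989.
- P. Feng and C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.
- J. Gao. Quantum union bounds for sequential projective measurements. *Phys. Rev. A*, 2015.
- Y. Han, T. Jiang and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.
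- A. Havrilla and W. Liao. Understanding scaling laws with statistical and approximation theory for transformer neural networks on intrinsically low-dimensional data. *NeurIPS*, 2024.
- J. Hoffmann et al. Training compute-optimal large language models. arXiv:2203.15556, 2022.
- M. Hutter. Learning curve theory. arXiv:2102.04074, 2021.
- J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.
- M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.
- I. Kong, N. Dexheimer and J. Schmidt-Hieber. Generalization bounds for transformer-based next-token prediction in a language model. arXiv:2606.13280, 2026.
- Y. Lai and D. Sun. Standard transformers achieve the minimax rate in nonparametric regression with $C^{s,\lambda}$ targets. arXiv:2602.20555, 2026.
- B. Liu, J. Ash, S. Goel, A. Krishnamurthy and C. Zhang. Transformers learn shortcuts to automata. *ICLR*, 2023.
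- S. Marzen and J. Crutchfield. Nearly maximally predictive features and their dimensions. *Phys. Rev. E*, 2017.
- E. Michaud, Z. Liu, U. Girit and M. Tegmark. The quantization model of neural scaling. *NeurIPS*, 2023.
- N. Nisan. Pseudorandom generators for space-bounded computation. *Combinatorica*, 1992.
- A. Shai et al. Transformers represent belief state geometry in their residual stream. *NeurIPS*, 2024.
- V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*, 2018.
- U. Sharma and J. Kaplan. Scaling laws from the data manifold dimension. *JMLR*, 2022.
- Z. Shi and W. Liao. Learning theory of transformers: local-to-global approximation via softmax partition of unity. arXiv:2605.08811, 2026.
- M. Thorup and U. Zwick. Approximate distance oracles. *J. ACM*, 2005.
- J. Veness, M. White, M. Bowling and A. György. Partition tree weighting. *Data Compression Conference*, 2013.
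- F. Verstraete and J. I. Cirac. Matrix product states represent ground states faithfully. *Phys. Rev. B*, 2006.
- Y. Wang and L. Dai. From source reconstruction to predictive state preservation: an information-theoretic framework for AI-native communication. arXiv:2609.01131, 2026.
- C. Yang, F. Binder, V. Narasimhachar and M. Gu. Matrix product states for quantum stochastic modelling. arXiv:1803.08220, 2018.
- T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.

## A Notation

Logarithms are natural, and $\log_+=\max(\log,0)$. The affinity $\operatorname{Aff}(P,Q)=\sum_x\sqrt{P(x)Q(x)}$ is jointly concave. We have $H^2=2-2\operatorname{Aff}\le\mathrm{KL}$, and $H$ is a metric that does not increase under marginalization. For laws on $\{\pm1\}$ with means $\theta,\theta'$,

$$\tfrac12(\theta-\theta')^2\le\mathrm{KL}(\theta\|\theta')\le2(\theta-\theta')^2,\tag{4}$$

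where the upper bound requires $|\theta'|\le1/2$.

Let $\mu$ be the law of $\omega$, let $p(x\mid\omega)$ be the next-token law, and let $\omega x$ be the context extended by $x$. We use the versions

$$P^r_\omega(x_{1:r})=\prod_{i=1}^rp(x_i\mid\omega x_1\cdots x_{i-1}).$$

By stationarity, if $\omega\sim\mu$ and $x\sim p(\cdot\mid\omega)$, then $\omega x\sim\mu$.

## B Proof of Transformer Approximation Theory

### B.1 Proof of Lemma 1

**Step 1: Two labels for each context.** Take an optimal codebook $z_1,\dots,z_K$. Let $f(\omega)$ index the codeword nearest to $P^\ell_\omega$, with ties broken by index. Define a second label by

$$a(\omega x)=(f(\omega),x)\in[K]\times[V].$$

Its codeword is the conditional law $z_{(f,x)}=z_f(\cdot\mid x)$ on $[V]^{\ell-1}$. This is chosen arbitrarily if $z_f$ gives the first token $x$ probability zero.

Fix $\omega$. Let $p_x,q_x$ be the first-token probabilities of $P^\ell_\omega$ and $z_{f(\omega)}$, and put $\eta_x=\operatorname{Aff}(P^{\ell-1}_{\omega x},z_{a(\omega x)})\in[0,1]$. Then

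$$H^2(P^\ell_\omega,z_{f(\omega)})=\sum_x\big(p_x+q_x-2\eta_x\sqrt{p_xq_x}\big)\ge\sum_xp_x(1-\eta_x^2)\ge\frac12\sum_xp_xH^2(P^{\ell-1}_{\omega x},z_{a(\omega x)}).$$

From now on, replace each $z_f$ by its marginal on the first $\ell-1$ tokens. Put

$$s(\omega)=H(P^{\ell-1}_\omega,z_{f(\omega)}),\qquad s'(\omega)=H(P^{\ell-1}_\omega,z_{a(\omega)}).$$

Marginalization gives $\mathbb Es^2\le\delta$. The inequality above and stationarity give $\mathbb Es'^2\le2\delta$.

**Step 2: A hub between the labels.** Let $\mathcal Z=[K]\sqcup([K]\times[V])$, with the Hellinger distance between codewords as a pseudometric. Put $k=\lceil\log_2|\mathcal Z|\rceil=O(\Lambda)$.

Lemma 6 gives sets $\mathcal B(z)\subseteq\mathcal Z$ of total size $O(KV\Lambda)$. It also gives a label

$$c(\omega)\in\mathcal B(a(\omega))\cap\mathcal B(f(\omega)),$$

determined by $a(\omega)$ and $f(\omega)$, with $H(z_c,z_f)\le(k+1)H(z_a,z_f)$. Hence $H(P^{\ell-1}_\omega,z_{c(\omega)})\le(k+2)(s+s')$, and

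$$\mathbb E\,H^2(P^{\ell-1}_\omega,z_{c(\omega)})\le6(k+2)^2\delta .$$

**Step 3: The automaton.** Using the joint law of the three labels under $\mu$, set

$$\bar e(x\mid f)=\mathbb E[p(x\mid\omega)\mid f],\qquad \bar\kappa_1(c\mid a)=\mu(c\mid a),\qquad \bar\kappa_2(f\mid c)=\mu(f\mid c).$$

Use a point mass whenever the conditioning event is null. In all other rows, $\bar\kappa_1(c\mid a)>0$ forces $c\in\mathcal B(a)$, and $\bar\kappa_2(f\mid c)>0$ forces $c\in\mathcal B(f)$. The tables therefore have $O(KV\Lambda)$ nonzero entries.

Choose $b_0=O(\Lambda)$ with $2^{-b_0}\le\delta/(2KV)$. Replace each nonzero entry $q$, and each zero emission entry, by the least multiple of $2^{-b_0}$ strictly above $(1-\delta)q$. Each row now sums to at most one. Add the remainder to one of its positive entries. This defines $e,\kappa_1,\kappa_2$, each at least $1-\delta$ times its unrounded version.

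**Step 4: Bounding the error.** Let $\mathcal H_r=L^2(\mu;\mathbb R^{[V]^r})$. Define $\mathsf A:\mathcal H_{r-1}\to\mathcal H_r$ by

$$(\mathsf Ag)(\omega)(x,y)=\sqrt{p(x\mid\omega)}\;g(\omega x)(y),\qquad x\in[V],\ y\in[V]^{r-1}.$$

By stationarity, $\mathsf A$ is an isometry. The unit vectors $\psi_r(\omega)=\sqrt{P^r_\omega}$ satisfy $\psi_0=1$ and $\psi_r=\mathsf A\psi_{r-1}$.

Let $\Pi_f,\Pi_a,\Pi_c$ be the conditional expectations given the three labels. They are orthogonal projections. Define

$$\phi_0=1,\qquad\phi_r=\Pi_f\,\mathsf A\,\Pi_a\Pi_c\,\phi_{r-1}.$$

A conditional expectation is the best $L^2$ approximation by a function of its label. Comparing it with square roots of marginals of the codewords gives, for $1\le r\le\ell$,

$$\|\psi_r-\Pi_f\psi_r\|^2\le\delta,\quad\|\psi_{r-1}-\Pi_a\psi_{r-1}\|^2\le2\delta,\quad\|\psi_{r-1}-\Pi_c\psi_{r-1}\|^2\le6(k+2)^2\delta .$$

Apply Lemma 5 to these $3r$ projections, with $\mathsf A$ or the identity as the isometries. It yields

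$$1-\langle\psi_r,\phi_r\rangle\le C\Lambda^2r\delta .\tag{5}$$

It remains to relate $\phi_r$ to the automaton. The vector $\phi_r$ is a nonnegative function of $f$, and its definition reads

$$\phi_r(f)(x,y)=\mathbb E\big[\sqrt{p(x\mid\omega)}\,\big|\,f\big]\sum_{c,f'}\bar\kappa_1(c\mid f,x)\,\bar\kappa_2(f'\mid c)\,\phi_{r-1}(f')(y).$$

Only labels of positive probability contribute. Since the seeds are independent, $\chi_r(f)=\mathbb E_u\sqrt{Q_{f,u}}$ satisfies

$$\chi_r(f)(x,y)=\sqrt{e(x\mid f)}\sum_{c,f'}\kappa_1(c\mid f,x)\,\kappa_2(f'\mid c)\,\chi_{r-1}(f')(y).$$

Jensen's inequality gives $\mathbb E[\sqrt{p(x\mid\omega)}\mid f]\le\sqrt{\bar e(x\mid f)}$. By induction, $\chi_r\ge(1-\delta)^{3r}\phi_r$ in every coordinate. Using (5),

$$\mathbb E_{\omega,u}\operatorname{Aff}(P^r_\omega,Q_{f(\omega),u})=\langle\psi_r,\chi_r\rangle\ge1-3r\delta-C\Lambda^2r\delta .$$

This proves the lemma. ∎

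### B.2 Proof of Theorem 2

Call an interval *dyadic* if it is obtained from $[\ell]$ by repeated halving. For such an interval $I$, let $Q_{I,f}$ be the law of the automaton on $I$, started from $f$ with the seeds $(u_t)_{t\in I}$. Let $\omega_I$ be the context preceding $I$. For fixed seeds, put

$$\rho_I=\frac{Q_{I,f(\omega_I)}(X_I)}{P^{|I|}_{\omega_I}(X_I)},\qquad\Delta_I=\mathbb E\,H^2\big(P^{|I|}_{\omega_I},Q_{I,f(\omega_I)}\big)=2-2\,\mathbb E\sqrt{\rho_I}.$$

Note that $\mathbb E(\sqrt{\rho_I}-1)^2\le\Delta_I$.

**Step 1: Fixing the seeds.** Storing $\ell$ independent seeds would take too many weights, so we generate them from a short string. Put $\Delta_I'=2-2\,\mathbb E\min(\sqrt{\rho_I},2)$. Since $(y-2)_+\le(y-1)^2/4$, we have $\Delta_I\le\Delta_I'\le2\Delta_I$. For independent seeds, Lemma 1 gives

$$\mathbb E_u\Delta_I'\le C\Lambda^2|I|\delta .$$

Fix the whole text. A machine that reads the seeds once can maintain the state of the automaton on $I$. It can also maintain the sum of the log emission probabilities, each rounded to a multiple of $\delta/\ell$. This takes $2^{O(\Lambda)}$ states. Its final state determines $\log\rho_I$ to within $\delta$, and hence $\min(\sqrt{\rho_I},2)$ to within $\delta$.

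Replacing independent seeds by the generator of Lemma 7 therefore changes $\mathbb E_u\Delta_I'$ by at most $8\delta$. We have $\sum_I|I|=(J+1)\ell$, so some input string of the generator satisfies

$$\Delta:=\sum_{I\text{ dyadic}}\Delta_I\le C\Lambda^3\ell\delta .\tag{6}$$

Fix this string. Each $u_t$ is now computable from $t$ by a circuit of size $\Lambda^{O(1)}$.

**Step 2: Restarting after failures.** Let $M_I=K^{-1}\sum_fQ_{I,f}$. Define laws $W_I$ on $[V]^I$ by

$$W_I=\tfrac12M_I+\tfrac1{2V}\quad\text{if }|I|=1,\qquad W_I=\tfrac12M_I+\tfrac12\,W_{I'}\otimes W_{I''}\quad\text{otherwise},$$

where $I',I''$ are the left and right halves of $I$.

Call $I$ *bad* if $\rho_I<1/4$. This has probability at most $4\Delta_I$. Let $\mathsf n_I$ count the bad dyadic intervals contained in $I$, including $I$ itself. Then $\mathbb E\,\mathsf n_{[\ell]}\le4\Delta$. We claim that

$$\log\frac{P^{|I|}_{\omega_I}(X_I)}{W_I(X_I)}\le(1+2\mathsf n_I)\log(8KV).\tag{7}$$

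If $I$ is not bad, the ratio is at most $8K$. If $|I|=1$, it is at most $2V$. Otherwise the numerator factors over the two halves. The left side is then at most $\log2$ plus the corresponding terms for $I'$ and $I''$. In this case $\mathsf n_I=1+\mathsf n_{I'}+\mathsf n_{I''}$, so induction proves (7).

**Step 3: Bounding the cross-entropy.** Round the law of $f(\omega)$ to a law $\nu$ in the same way as the emission laws. Set

$$G=(1-\delta)\sum_f\nu_fQ_{[\ell],f}+\delta W_{[\ell]}.$$

Then $G\ge(1-\delta)^2\,\mathbb E_\omega Q_{[\ell],f(\omega)}$, while $P=\mathbb E_\omega P^\ell_\omega$. Joint concavity of the affinity gives

$$H^2(P,G)\le\Delta+2\delta .$$

Put $\Gamma=8KV/\delta^2$ and write $X=X_{1:\ell}$. By $G\ge\delta W_{[\ell]}$ and (7),

$$\log_+\frac{P(X)}{\Gamma G(X)}\le2\mathsf n_{[\ell]}\log(8KV)+\log_+\frac{\delta P(X)}{P^\ell_\omega(X)}.$$

The last term has expectation at most $\delta$, because $\log_+y\le y$. Lemma 8 and (6) now give

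$$\mathrm{KL}(P\|G)\le(2+\log\Gamma)(\Delta+2\delta)+8\Delta\log(8KV)+\delta\le C\Lambda^4\ell\delta .\tag{8}$$

**Step 4: Computing the predictor.** We describe a program in the sense of Appendix E. Probabilities of incomplete words denote marginals.

For $t\in[\ell]$, $v\in[V]$ and $0\le j\le J$, let $I$ be the dyadic interval of length $2^j$ containing $t$. Let $y$ be the part of $x_1\cdots x_{t-1}v$ that lies in $I$. The *record* $(t,v,j)$ consists of:

- the number $\log W_I(y)$;
- for every $f$, the number $\log Q_{I,f}(y)$ and the state reached from $f$ after reading $y$.

Position $t$ computes its $V$ records level by level.

At level $0$ the numbers are constants. To find the states, compute $u_t$ and compare it with the $O(KV\Lambda)$ cumulative probabilities of $\kappa_1$ and $\kappa_2$. This gives the hub selected by every pair $(f,v)$ and the state selected by every hub. Lemma 4 composes the two tables.

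Now let $I$ be the interval containing $t$ at level $j+1$. If $t\in I'$, the states and the values of $Q$ are unchanged, and $W_I(y)=\frac12M_I(y)+\frac12W_{I'}(y)$.

If $t\in I''$, let $s$ be the last position of $I'$. Fetch the level-$j$ records of position $s$, and fetch the token $x_s$ from position $s+1\le t$. Select the record $(s,x_s,j)$. Write $y=y'y''$ according to the two halves, and let $f'$ be the state reached from $f$ after $y'$. Then

$$Q_{I,f}(y)=Q_{I',f}(y')\,Q_{I'',f'}(y''),\qquad W_I(y)=\tfrac12M_I(y)+\tfrac12W_{I'}(y')W_{I''}(y'').$$

The new end state is the one reached from $f'$ after $y''$. Lemma 4 performs the $KV$ required lookups together. Sums over $f$ use balanced binary trees.

The level-$J$ records determine $G(x_1\cdots x_{t-1}v)$ for every $v$. Normalizing over $v$, the program outputs the logits

$$\log\big((1-\delta)G(v\mid x_{<t})+\delta/V\big).$$

**Step 5: Precision and size.** States are computed exactly. Every number is obtained from constants by sums, differences and the operation $(y,z)\mapsto\log(e^y+e^z)$. These operations are $1$-Lipschitz in each argument. Each logit, written out as a formula, uses $2^{O(\Lambda)}$ of them, on numbers of magnitude $2^{O(\Lambda)}$. Fixed-point arithmetic with $O(\Lambda)$ bits therefore gives each logit to within $\delta$. Each operation takes time polynomial in $\Lambda$, so it has a circuit of size $\Lambda^{O(1)}$.

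The program has size $KV\Lambda^{O(1)}$ and depth $\Lambda^{O(1)}$. Lemma 3 converts it into a transformer, whose output matrix assembles the logits from their binary digits. This transformer satisfies

$$T(v\mid x_{<t})\ge e^{-2\delta}\big((1-\delta)G(v\mid x_{<t})+\delta/V\big).$$

Thus every predicted probability is at least $\delta/(eV)$, and $T\ge e^{-4\ell\delta}G$ on $[V]^\ell$. Together with (8), this proves Theorem 2. ∎

## C Proof of Transformer Generalization Theory

Both risks are at most $b\log2$, so we may assume that $D_\ell(K)\le1/2$. Apply Theorem 2 with $\delta=\max(D_\ell(K),1/n)$. Then $\Lambda\le2\Lambda_n$, and we obtain $T^*\in\mathcal T$ with $\mathcal E(T^*)\le C\Lambda_n^4\delta$.

**The Gibbs learner.** Let $\pi_i$ be the law of the transformer used for token $i$, and put

$$Z_i=\frac1{|\mathcal T|}\sum_{T\in\mathcal T}\prod_{j\le i}\Big(\frac{T_j(x_j)}{p_j(x_j)}\Big)^{1/2}.$$

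Then $Z_0=1$ and

$$\mathbb E[Z_i/Z_{i-1}\mid x_{<i}]=1-\tfrac12\,\mathbb E_{T\sim\pi_i}H^2(p_i,T_i).$$

Use $\log y\le y-1$, sum over $i$, and retain only the term $T^*$ in $Z_n$. This gives

$$\sum_i\mathbb E\,\mathbb E_{T\sim\pi_i}H^2(p_i,T_i)\le-2\,\mathbb E\log Z_n\le n\,\mathcal E(T^*)+2\log|\mathcal T| .$$

Since $p_i/T_i\le2^b$, Lemma 8 yields

$$R_n\le(2+b)\Big(\mathcal E(T^*)+\frac{2\log|\mathcal T|}n\Big).$$

**The empirical risk minimizer.** Let $X^1,\dots,X^m$ be the documents, with $m=n/\ell$. For each fixed $T$, the variable

$$\operatorname{Aff}(P,T)^{-m}\prod_{j=1}^m\sqrt{T(X^j)/P(X^j)}$$

has mean one. Its value at $\hat T_n$ therefore has mean at most $|\mathcal T|$. Take logarithms and apply Jensen's inequality. The likelihood of $\hat T_n$ is at least that of $T^*$, so

$$\mathbb E\,\mathcal E_{1/2}(\hat T_n)\le\mathcal E(T^*)+\frac{2\log|\mathcal T|}n .$$

Equations (2) and (3) complete the proof of Theorem 1. The comparison $\mathcal E\le(2+b\ell)\mathcal E_{1/2}$ follows from Lemma 8 with $\Gamma=2^{b\ell}$ and from $H^2\le-2\log\operatorname{Aff}$. ∎

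## D Proof of the Lower Bounds

### D.1 Proof of Theorem 3

Let $a_1\ge a_2\ge\dots>0$ satisfy $\sum_ja_j\le1/4$. Attach an independent uniform sign $\xi_w$ to each finite binary word $w$. Given $\xi$, the source has tokens $X_t=(U_t,Y_t)$. The bits $U_t$ are independent and uniform. Given these bits, the labels $Y_t\in\{\pm1\}$ are independent with means

$$\theta_t=\sum_{j\ge1}a_j\,\xi_{U_{t-j}\cdots U_{t-1}} .$$

This source is stationary for every $\xi$.

**Lemma 2.** *Suppose that $2^k\ge8(B+2na_k^2)$, that $\ell\ge2k$, and that $10\sum_{j>\ell/2}a_j\le a_k$. Then every learner with $B$ bits of advice has $\mathbb ER_n\ge a_k^2/16$.*

*Proof.* Consider a position $t>\ell/2$ in any document. Let $A=U_{t-k}\cdots U_{t-1}$, let $Z$ be the advice, and let $\xi^{(k)}$ collect the signs of words of length $k$. Let $\mathcal G$ consist of:

- all other signs, and the randomness of the learner;
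- all bits $U$ of earlier documents, and those of the current document before time $t-k$, including the unobserved pasts.

Split the observed labels into the last $k-1$, denoted $Y''$, and the rest, denoted $Y'$.

Compare the law of each label with the law obtained by deleting the $k$th term of its mean. By (4), each label carries at most $2a_k^2$ nats about $\xi^{(k)}$. Hence

$$I(\xi^{(k)};Z,Y'\mid\mathcal G)\le B+2na_k^2,\qquad I(\xi^{(k)};Y''\mid Z,Y',\mathcal G,A)\le2ka_k^2\le\tfrac18 .$$

The last inequality uses $ka_k\le1/4$.

The word $A$ is uniform and independent of $(\xi,Z,Y',\mathcal G)$. The coordinates of $\xi^{(k)}$ are independent given $\mathcal G$. Therefore

$$I(\xi_A;Z,Y'\mid\mathcal G,A)=2^{-k}\sum_{|w|=k}I(\xi_w;Z,Y'\mid\mathcal G)\le2^{-k}(B+2na_k^2)\le\tfrac18 .$$

The total information about $\xi_A$ is at most $1/4$. By (4), its posterior mean has second moment at most $1/2$.

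Now $\theta_t-a_k\xi_A$ is a function of $(\mathcal G,A)$. So the mean $g$ that the learner predicts for $Y_t$ satisfies $\mathbb E(\theta_t-g)^2\ge a_k^2/2$.

Let $\bar\theta_t$ be the true mean of $Y_t$ given $\xi$ and the observed tokens. It differs from $\theta_t$ by at most $2\sum_{j>\ell/2}a_j\le a_k/5$. Thus $\mathbb E(\bar\theta_t-g)^2\ge a_k^2/4$. By (4), the expected excess loss at this position is at least $a_k^2/8$. Half of all positions are of this kind. ∎

*Proof of Theorem 3.* Take $a_j=\gamma(2^{-j/d}j^{-2})^\beta$, with $\gamma>0$ small. We first check Assumption 2.

Suppose that the most recent difference between the bits $U$ of two contexts is at time $1-k$. For the same future bits, their means at time $t\ge1$ differ by at most $2\sum_{j\ge k+t-1}a_j$. The $a_j$ decay geometrically, so (4) gives

$$H^2(P^\ell_\omega,P^\ell_{\omega'})\le\mathrm{KL}(P^\ell_\omega\|P^\ell_{\omega'})\le C_{d,\beta}\,a_k^2\qquad\text{for all }\ell .$$

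Contexts with identical bits have identical continuation laws.

To define $\Phi$, deal the bits $U_0,U_{-1},\dots$ cyclically into $d$ sequences. Send each sequence $(y_i)_{i\ge1}$ to $\sum_iy_i2^{-i}(1+1/i)\in[0,2]$. Sequences that first differ at index $i$ have images at least $2^{-i}/(i(i+1))$ apart. Compose with a bi-Lipschitz embedding of $[0,2]^d$ into a chart of $\mathcal M$. Taking $i=\lceil k/d\rceil$ gives

$$\operatorname{dist}(\Phi(\omega),\Phi(\omega'))\ge c\,2^{-k/d}k^{-2}.$$

Assumption 2 follows for small $\gamma$.

Finally, let $k$ be the least integer with $2^k\ge8S$. Then $2na_k^2\le n^{d/(2\beta+d)}$, which gives the first condition of Lemma 2. The other two hold when $\ell\ge C\log(2S)$. The theorem follows. ∎

For the claim in Section 3 about next-token distributions, take $a_j=1/(8j^2)$, $\ell=n$ and $k=\log_2n$. The next-token law is affine in the scalar $\theta_t$, so it lies on a segment. Lemma 2 applies for large $n$ and gives $\mathbb ER_n\ge c(\log n)^{-4}$.

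### D.2 Proof of Theorem 4

**Step 1: The source.** Let $m\ge2$ be a power of two, let $\ell=2m$, and fix $A\subseteq[m]$. Tokens are triples $(E_t,U_t,Y_t)$. The markers $E_t\sim\mathrm{Bernoulli}(1/m)$ and the uniform signs $U_t$ are all independent.

Call $t$ *active* if the last marker before $t$ is at time $t-m$. Given the markers and signs, the labels $Y_t\in\{\pm1\}$ are independent with means

$$\theta_t=\gamma\,\mathbf 1\{t\text{ is active}\}\prod_{i\in A}U_{t-i},\qquad \gamma=c_0/m .$$

The continuation law depends on the context only through the age of the last marker, if that is at most $m$, and a partial parity. There are thus at most $2m+1$ predictive states.

For the same future markers and signs, any two contexts give different means at no more than two times. By (4), any two predictive states are within Hellinger distance $4\gamma$. Place the states at points of $\mathcal M$ with mutual distances at least $c/m$. For small $c_0$, Assumption 2 holds with the given constants.

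**Step 2: The reduction.** Given LPN samples, generate each document as follows. Draw markers at the times $1-m,\dots,2m$. The windows of $m$ signs preceding distinct active times are disjoint. For each active time in $[2m]$, fill its window from a fresh sample. Set $Y_t$ equal to the label of that sample times an independent sign of mean $2\gamma$. Draw all other signs and labels uniformly.

LPN samples produce the source above. Samples with uniform labels make all $Y_t$ independent and uniform.

Run the learner on the generated stream. Choose a uniform position among the second halves of the documents, and let $g$ be the predicted mean of its label $Y$. At this position, $\theta$ is determined by the observed tokens. Moreover,

$$\eta:=\mathbb E\theta^2=\frac{\gamma^2}m\Big(1-\frac1m\Big)^{m-1}\ge cm^{-3}.$$

For LPN samples, (4) gives $\mathbb E(\theta-g)^2\le4R_n$. If $R_n=O(n^{-\alpha})$, some $n$ polynomial in $m$ makes this at most $\eta/4$. Cauchy–Schwarz then gives $\mathbb E[Yg]=\mathbb E[\theta g]\ge\eta/2$. For uniform labels, $\mathbb E[Yg]=0$.

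Accepting with probability $(1+Yg)/2$ distinguishes the two cases in polynomial time with advantage at least $\eta/4$. This contradicts LPN. ∎

## E Building Blocks of Transformer Neural Networks

A *program* is a Boolean computation run at every position $t$. Its inputs are the one-hot code of $x_{t-1}$ and the digits of $t-1$. It proceeds in stages, each of which is a layer of NAND gates or a *fetch*. A fetch copies a fixed list of already computed bits from a position $s\le t$. The digits of $s-1$ and their negations must already have been computed at position $t$.

The depth of a program is its number of stages. Its size counts inputs, gates and copied bits, plus $J$ for each fetch.

**Lemma 3 (Programs).** *A program of size $S$ and depth $L$ is computed exactly in the residual stream of a transformer with $L$ blocks. Its widths and its number of nonzero weights are $O(S)$, and its weights are integers of magnitude $O(J)$.*

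*Proof.* Give each computed bit its own coordinate, initially zero. A feed-forward layer computes a layer of gates through $\mathrm{NAND}(y,z)=1-\sigma(y+z-1)$.

For a fetch, let $y_i$ be the digits of the target. Give the position with digits $z_i$ the score $(J+2)\sum_i(2y_i-1)z_i$. The target beats every other position by at least $J+2$. The other positions thus receive total attention at most $2^Je^{-J-2}<1/3$.

Write the attended bits into fresh coordinates. The feed-forward layer then rounds each of them exactly, into another coordinate, using $\sigma(3y-1)-\sigma(3y-2)$. ∎

**Lemma 4 (Parallel Lookup).** *Consider a table of at most $m$ entries with distinct keys, and at most $m$ queries for keys in the table. If keys and values have $O(\Lambda)$ bits and $\log m=O(\Lambda)$, one circuit of size $m\Lambda^{O(1)}$ and depth $\Lambda^{O(1)}$ answers all queries.*

*Proof.* Tag each item with its original index. Sort entries and queries together by key, placing each entry before its queries. The network of Batcher (1968) does this with $O(m\log^2m)$ comparators in depth $O(\log^2m)$.

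In rounds $i=0,\dots,\lceil\log_2m\rceil$, each item without a value inspects the item $2^i$ places to its left. If that item has the same key and has a value, the value is copied. After round $i$, every query within distance $2^{i+1}-1$ of its entry has been answered. Finally, sort by original index. ∎

**Remark (Counting every weight).** Let $V$ be fixed, and allow $K\Lambda^{O(1)}$ blank hidden tokens after each input token. Theorem 2 then holds with $K\Lambda^{O(1)}$ weights in total, zeros included.

To see this, list the nodes of the program in order of computation, and assign the hidden token $(t,g)$ to node $g$ at position $t$. One feed-forward layer, with one ReLU indicator for each $g$, writes the $O(\Lambda)$-bit description of that node. In our program, fetch targets depend only on $t$ and the stage. Each hidden token can therefore compute the addresses of its at most two operands, which precede it.

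In each round, every hidden token fetches its operands and updates its value. All values are correct after as many rounds as the depth. The last hidden token of each position collects the output bits. Apart from the one wide layer, this is a program of size $\Lambda^{O(1)}$. Lemma 3 gives embedding dimension $\Lambda^{O(1)}$, and the count follows.

## F Other Lemmas

The first lemma is a form of the union bound of Gao (2015). We include its short proof.

**Lemma 5 (Successive Projections).** *Let $\mathsf A_i:\mathcal H_{i-1}\to\mathcal H_i$ be linear isometries of real Hilbert spaces, and let $\Pi_i$ be an orthogonal projection on $\mathcal H_i$. Let $\psi_0=\phi_0$ be a unit vector, and put $\psi_i=\mathsf A_i\psi_{i-1}$ and $\phi_i=\Pi_i\mathsf A_i\phi_{i-1}$. Then*

$$1-\langle\psi_m,\phi_m\rangle\le2\sum_{i=1}^m\|\psi_i-\Pi_i\psi_i\|^2 .$$

*Proof.* Put $y_i=(1-\Pi_i)\psi_i$ and $z_i=(1-\Pi_i)\mathsf A_i\phi_{i-1}$. Telescoping gives

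$$g:=1-\langle\psi_m,\phi_m\rangle=\sum_i\langle y_i,z_i\rangle,\qquad1-\|\phi_m\|^2=\sum_i\|z_i\|^2 .$$

Hence $0\le\|\psi_m-\phi_m\|^2=2g-\sum_i\|z_i\|^2$. By Cauchy–Schwarz, $g^2\le2g\sum_i\|y_i\|^2$. ∎

The next construction is due to Thorup and Zwick (2005).

**Lemma 6 (Hubs).** *Let $(\mathcal Z,\varrho)$ be a finite pseudometric space, and put $k=\lceil\log_2|\mathcal Z|\rceil$. There are sets $\mathcal B(z)\subseteq\mathcal Z$ with $\sum_z|\mathcal B(z)|\le2(k+1)|\mathcal Z|$ such that, for all $z,z'$, some $c\in\mathcal B(z)\cap\mathcal B(z')$ is within $(k+1)\varrho(z,z')$ of both.*

*Proof.* Let $A_0=\mathcal Z$. For $i<k$, form $A_{i+1}$ by keeping each point of $A_i$ independently with probability $1/2$. Set $A_{k+1}=\emptyset$, and let distances to the empty set be infinite.

For each $i\le k$ with $A_i$ nonempty, put into $\mathcal B(z)$ a point of $A_i$ nearest to $z$. Also put in every $c\in A_i$ with $\varrho(z,c)<\varrho(z,A_{i+1})$.

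For $i<k$, the latter points precede the first retained point in order of distance, so their expected number is at most one. For $i=k$, we have $\mathbb E|A_k|\le1$. Some outcome therefore satisfies the size bound.

Given $z,z'$, put $\eta=\varrho(z,z')$ and $r_i=\min(\varrho(z,A_i),\varrho(z',A_i))$. Then $r_0=0$ and $r_{k+1}=\infty$. Let $i$ be the first index with $r_{i+1}>r_i+\eta$, so that $r_i\le i\eta$.

Say $r_i=\varrho(z,A_i)$, and let $c\in\mathcal B(z)$ be the chosen nearest point of $A_i$. Then $\varrho(z',c)\le r_i+\eta<\varrho(z',A_{i+1})$, so $c\in\mathcal B(z')$. Both distances are at most $(k+1)\eta$. ∎

We use the following theorem of Nisan (1992).

**Lemma 7 (Pseudorandom Seeds).** *Let $\lambda=b+\log(w\ell/\delta)$. There is a map from strings of $O(\lambda\log\ell)$ bits to sequences $u_1,\dots,u_\ell\in\{0,1\}^b$ with two properties.*

1. *Each $u_t$ is computable from the string and $t$ in time polynomial in $\lambda$.*
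2. *Consider any machine with $w$ states and time-dependent transitions that reads $u_1,\dots,u_\ell$ once, in order. The law of its final state under a uniform input string is within total variation $\delta$ of its law under independent uniform $u_t$.*

**Lemma 8 (Cross-Entropy and Hellinger Distance).** *If $Q$ has full support and $\Gamma\ge1$, then*

$$\mathrm{KL}(P\|Q)\le(2+\log\Gamma)H^2(P,Q)+\mathbb E_P\log_+\frac{P}{\Gamma Q}.$$

*Proof.* For $y\ge0$,

$$y\log y-y+1\le(2+\log_+y)(\sqrt y-1)^2 .$$

To check this, put $y=z^2$ and subtract the left side from the right. The difference vanishes at $z=1$. For $z\le1$, its derivative is $4(z-1-z\log z)\le0$. For $z\ge1$, its derivative is $6z-8-4\log z+2/z\ge2z+2/z-4\ge0$.

Next, $\log_+y\le\log\Gamma+\log_+(y/\Gamma)$, and $(\sqrt y-1)^2\le y$ for $y\ge1$. Substitute $y=P(x)/Q(x)$, multiply by $Q(x)$, and sum over $x$. ∎
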